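# The cost of bi-invariant wavelets on the symmetric group

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Dempsey defined a bi-invariant multiresolution analysis on the symmetric group, and stated that its wavelet transform takes polynomial time on sparse signals. We show that no choice of wavelets achieves this, and we find the true cost for their basic example, the decomposition by order of interaction. In the best basis a single permutation has on average $(\kappa+o(1))^n\sqrt{n!}$ nonzero coefficients, where $\kappa=0.558\ldots$, and an explicit randomized transform comes within an exponential factor of this. Orthonormal bases and tight frames need a strictly larger power of $n!$. We discuss consequences for ranking data.

## 1 Introduction

Data on permutations are usually sparse: a survey of $q$ rankings touches only $q$ of the $n!$ elements of $\mathbb S_n$. The Fourier transform destroys this sparsity, and wavelets promise to preserve it. Kondor and Dempsey [1] introduced two kinds of coset based multiresolution analysis, one invariant to left translation (L-CMRA) and one invariant on both sides (Bi-CMRA). The simplest Bi-CMRA splits a function into the pure $k$'th order effects used in the spectral analysis of rankings [2]. According to Proposition 3 and Section 6.1 of [1], its wavelet transform takes $O(n^4q)$ time.

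We show that this claim fails, and ask what can replace it. The closest earlier lower bound that we know is Meshulam's uncertainty principle [3]. It gives support at least $n!/\dim W$ for a function in a wavelet space $W$, which forces only one coefficient per level. On the constructive side, Raghavan et al. [4] and Rhoades [5] used Schensted's correspondence to find bases for quotients and low order subspaces of $\mathbb R^{\mathbb S_n}$. Their basis elements do not generally lie in a single wavelet space.

We first determine the smallest support of a band-limited function exactly (Proposition 1). For the decomposition by order we then prove the following.

- The least possible average number of nonzero coefficients of one permutation is $(\kappa+o(1))^n\sqrt{n!}$ (Proposition 2).
- For orthonormal bases and tight frames this number is at least $(n!)^{1/2+\eta}$ when $n$ is large, for a small absolute constant $\eta>0$ (Proposition 4).
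- A randomly translated explicit basis has a transform running in expected time $C^n\sqrt{n!}\,q$ (Proposition 5).
- When the order is part of the input, computing the exact energy of two rankings at that order is #P-hard (Proposition 6).

A lower bound of $(n!)^{1/2-o(1)}$ holds for every Bi-CMRA whose coarsest space is nonzero and of dimension $\exp(n^{o(1)})$ (Proposition 3). All our bounds concern exact transforms. The left-invariant results of [1] are unaffected.

## 2 Bi-invariant multiresolution analysis and its cost

We identify $f\in\mathbb R^{\mathbb S_n}$ with $\sum_\sigma f(\sigma)\sigma$ in the group algebra, and set $\langle f,g\rangle=\sum_\sigma f(\sigma)g(\sigma)$. For a partition $\lambda$ of $n$, let $\chi_\lambda$ be the irreducible character, $d_\lambda$ its degree, and $U_\lambda$ the isotypic subspace. The **frequencies** of $f$ are the $\lambda$ for which $f$ has a nonzero component in $U_\lambda$. We write $\lambda'$ for the transpose, $\lambda!=\prod_i\lambda_i!$, and $\mu\trianglerighteq\lambda$ if $\mu_1+\dots+\mu_j\ge\lambda_1+\dots+\lambda_j$ for all $j$.

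By Proposition 2 of [1], a Bi-CMRA $V_0\subseteq\dots\subseteq V_{n-1}$ is determined by a set $\bar\nu_0$ of partitions. The space $V_k$ is the sum of the $U_\lambda$ whose diagram shares at least $n-k$ boxes with some member of $\bar\nu_0$. The wavelet space $W_k$ is the orthogonal complement of $V_k$ in $V_{k+1}$.

The **decomposition by order** is the case $\bar\nu_0=\{(n)\}$. Setting

$$L_m=\bigoplus_{\lambda_1=m}U_\lambda,\qquad L_{\le m}=\bigoplus_{\lambda_1\le m}U_\lambda,\qquad D(n,m)=\dim L_{\le m},$$

we then have $V_0=L_n$ and $W_k=L_{n-k-1}$.

**Definition 1** *A **wavelet system** is a finite family $\Psi$ of nonzero functions that spans $\mathbb R^{\mathbb S_n}$, each lying in one of $V_0,W_0,\dots,W_{n-2}$. It is **tight** if $\sum_\psi\langle f,\psi\rangle^2=\|f\|^2$ for all $f$. Its **cost** at $\sigma$ is $c(\sigma)=\#\{\psi:\psi(\sigma)\ne0\}$, and its **mean cost** is*

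$$\bar c=\frac1{n!}\sum_\sigma c(\sigma)=\frac1{n!}\sum_\psi|\operatorname{supp}\psi|.$$

Thus $c(\sigma)$ is the size of the output when the signal is the single permutation $\sigma$. Expansion coefficients in a non-orthogonal basis are covered too, since the dual basis is again a wavelet system.

**Example 1** The fast Bi-CMRA transform of [1] rests on equation (16) there, which writes $W_k$ as a sum of spaces supported on single cosets. For $\bar\nu_0=\{(4)\}$ and $k=1$, its left side has dimension $13$ and its right side has dimension $16$. The analogous equation for L-CMRA holds because a tableau has a unique restriction, which a partition does not. ┘

### 2.1 Four standard facts

We use the following; see [6] for the first three and [7] for the last.

**Branching.** If $f\in U_\lambda$ and $\alpha,\beta\in\mathbb S_n$, the frequencies of $\tau\mapsto f(\alpha\tau\beta)$ on $\mathbb S_{n-1}$ arise by deleting a box from $\lambda$. Extending a function by zero from $\mathbb S_{n-1}$ to $\mathbb S_n$ adds a box.

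**Young's rule.** Let $\mathcal P$ be a set partition with block sizes $\lambda$, and let $\mathbb S_{\mathcal P}$ be the subgroup preserving each block. Put

$$a_{\mathcal P}=\sum_{\tau\in\mathbb S_{\mathcal P}}\tau,\qquad b_{\mathcal P}=\sum_{\tau\in\mathbb S_{\mathcal P}}\operatorname{sgn}(\tau)\tau.$$

The frequencies of $a_{\mathcal P}$ are exactly the $\mu\trianglerighteq\lambda$. Pointwise multiplication by the sign transposes frequencies. Hence $b_{\mathcal P}\in L_{\le m}$ if $\mathcal P$ has at most $m$ blocks.

**Schensted's correspondence.** Exactly $d_\lambda^2$ permutations have shape $\lambda$. Their longest increasing and decreasing subsequences have lengths $\lambda_1$ and $\lambda'_1$.

**Jucys–Murphy elements.** Let $t_{ik}$ be right multiplication by $(i\,k)$, and let $X_i=\sum_{k\ne i}t_{ik}$. Let $U_{\lambda,\mu}\subseteq U_\lambda$ consist of the functions whose restrictions to the cosets $\{\sigma(i)=j\}$ lie in $U_\mu$, where $\mu$ is $\lambda$ less a box. This space has dimension $d_\lambda d_\mu$, and $X_i$ acts on it as the content $\operatorname{ct}(\lambda/\mu)$, the column of that box minus its row. Left multiplication by the same element has the same eigenvalues on $U_\lambda$.

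## 3 The support of band-limited functions

**Lemma 1** *If $f\ne0$ and every frequency $\mu$ of $f$ has $\mu_1\ge r$, then for some $i$ the set $N(i)=\{\sigma(i):\sigma\in\operatorname{supp}f\}$ has at least $r$ elements.*

**Proof.** After a left translation, $f(\mathrm{id})\neq0$, so $i\in N(i)$. Suppose that $|N(i)|\le r-1$ for all $i$. Color $1,\dots,n$ in order with $r-1$ colors, so that $i$ differs in color from every $j<i$ in $N(i)$. This is possible because at most $r-2$ colors are forbidden.

If $\sigma\in\operatorname{supp}f$ preserves colors, then $\sigma(i)\ge i$ for all $i$, so $\sigma=\mathrm{id}$. For the partition $\mathcal P$ into color classes this gives $\langle f,b_{\mathcal P}\rangle=f(\mathrm{id})\ne0$. But $b_{\mathcal P}\in L_{\le r-1}$, which is orthogonal to $f$. ■

**Proposition 1** *The smallest support of a nonzero function all of whose frequencies satisfy $\mu\trianglerighteq\lambda$ is exactly $\lambda!$.*

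**Proof.** The value is attained by $a_{\mathcal P}$. For the lower bound we use induction on $n$. Let $r$ be the number of parts equal to $\lambda_1$, and form $\lambda^-$ by deleting a box from row $r$.

If $\nu$ arises by deleting a box from some $\mu\trianglerighteq\lambda$, then $\nu\trianglerighteq\lambda^-$. The inequalities for $j\ge r$ are immediate, and for $j<r$,

$$\nu_1+\dots+\nu_j\ge\frac jr(\nu_1+\dots+\nu_r)\ge\frac jr(r\lambda_1-1)>j\lambda_1-1.$$

By Lemma 1, the function is nonzero on $\lambda_1$ disjoint cosets $\{\sigma(i)=j\}$. By branching and induction, each holds at least $\lambda^-!$ points of the support. Finally, $\lambda_1\cdot\lambda^-!=\lambda!$. ■

Let $\beta$ be the partition of $n$ into $m$ parts that are as equal as possible. Then $\mu_1\le m$ if and only if $\mu'\trianglerighteq\beta$. Multiplying by the sign, we find that the smallest support of a nonzero function in $L_{\le m}$ is

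$$T(n,m)=\beta!=\prod_{i=1}^n\lceil i/m\rceil,\qquad\text{and}\qquad \frac{n!}{m^n}\le T(n,m)\le\frac{(n+m)!}{m!\,m^n}.\tag{1}$$

## 4 Wavelets

Most of $\mathbb R^{\mathbb S_n}$ lies at $m\approx2\sqrt n$, where (1) already forces supports of size $(n!)^{1/2-o(1)}$. To get the exponential rate we use a theorem of Deuschel and Zeitouni [8], building on Logan and Shepp [9]. For $0<x\le2$,

$$\lim_{n\to\infty}\frac1n\ln\frac{D(n,\lfloor x\sqrt n\rfloor)}{n!}=-H(x),\qquad H(x)=-1+\frac{x^2}4+2\ln\frac x2-\Big(2+\frac{x^2}2\Big)\ln\frac{2x^2}{4+x^2}.\tag{2}$$

Define $\kappa=\max_{0<x\le2}x^{-1}e^{-1/2-H(x)}=0.558\ldots$. The maximum is at $x\approx0.706$.

**Proposition 2** *For the decomposition by order, every wavelet system has $\bar c\ge(\kappa-o(1))^n\sqrt{n!}$. Conversely, there is a wavelet basis with values in $\{0,\pm1\}$ such that $c(\sigma)\le(\kappa+o(1))^n\sqrt{n!}$ for every $\sigma$.*

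**Proof.** Put $E_n=\max_mD(n,m)/m^n$. We first check that $E_n=(\kappa+o(1))^n\sqrt{n!}$. For $m=x\sqrt n$, Stirling's formula gives $n!/m^n=\sqrt{n!}\,(x\sqrt e)^{-n}e^{o(n)}$. Since $D$ is monotone in $m$ and $H$ is continuous, (2) is uniform on each interval $[\epsilon,2]$. For $x>2$ we use $D\le n!$. For $x<\epsilon$ we use $D\le m^{2n}$, which holds because a union of $m$ decreasing sequences is determined by an $m$-coloring of its positions and one of its values.

At least $D(n,m)$ members of a wavelet system lie in $L_{\le m}$. By (1), $\bar c\ge E_n$.

For the converse, let $a_J$ be the sum of the permutations that fix everything outside $J$, and let $z_m=\sum_{|J|=m}a_J$. This element is central, and each $a_J$ acts as a positive multiple of an orthogonal projection. By Young's rule, $z_m$ acts on $U_\lambda$ as a positive scalar if $\lambda_1\ge m$, and as zero otherwise. If $\mathcal P$ has $m$ blocks, then

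$$b_{\mathcal P}z_m=\sum_{J\text{ a transversal of }\mathcal P}b_{\mathcal P}a_J,\tag{3}$$

since $b_{\mathcal P}a_J=0$ whenever $J$ meets a block twice.

Take $\mathcal P$ with block sizes $\beta$. The frequencies of (3) are then exactly the $\lambda$ with $\lambda_1=m$. Its terms are conjugate under $\mathbb S_{\mathcal P}$ and lie in $L_m$, so any one term $g$ has these same frequencies. Hence the two-sided translates of $g$ span $L_m$. The two subgroups in $g=b_{\mathcal P}a_J$ meet trivially, so $g$ has values in $\{0,\pm1\}$ and support of size $m!\,T(n,m)$.

Let $d=\dim L_m$, and draw $\lceil d\ln4d\rceil$ independent uniform two-sided translates of $g$. A draw falls outside a given subspace of codimension $j$ with probability at least $j/d$, because at least $j$ members of any translated basis of translates do so. The expected codimension of the span is therefore at most $d(1-1/d)^{d\ln4d}\le1/4$.

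The number $Z$ of draws that are nonzero at a given $\sigma$ is binomial, with mean $\nu=\lceil d\ln 4d\rceil m!\,T(n,m)/n!$. Since $\mathbb E2^Z\le e^\nu$, we have $Z\le2\nu+\log_2(2\,n!)$ for all $\sigma$ with probability at least $1/2$. So some outcome both spans $L_m$ and satisfies this bound, and we select a basis from it.

It remains to bound $d\,m!\,T(n,m)/n!$. For $m\le n^{2/3}$, (1) gives $(2n)^mE_n=e^{o(n)}E_n$. For larger $m$, a union bound over increasing subsequences gives $d/n!\le\binom nm/m!$. The quantity is then at most $2^n\lceil n^{1/3}\rceil^n$, which is negligible. Summing over $m$ completes the proof. ■

Other small coarsest spaces do not help.

**Proposition 3** *For any Bi-CMRA with $0<\dim V_0\le\exp(n^{o(1)})$, every wavelet system has $\bar c\ge(n!)^{1/2-o(1)}$.*

**Proof.** Let $r$ be the side of the largest square contained in a member of $\bar\nu_0$. Two rows of length $r$ have at least $2^{r-1}$ standard fillings, so $r=n^{o(1)}$. Each $\mu\in\bar\nu_0$ is covered by its first $r$ rows and first $r$ columns.

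Put $t=6r\lceil\sqrt n\rceil$. The space $V_{n-t-1}^\perp$ is a sum of wavelet spaces, and comprises the $U_\lambda$ with $|\lambda\cap\mu|\le t$ for all $\mu\in\bar\nu_0$. This includes every $\lambda$ with $\lambda_1,\lambda_1'\le3\sqrt n$. By the union bound over monotone subsequences, its dimension is $(1-o(1))n!$.

A fixed $\mu\in\bar\nu_0$ has a row or column of length at least $n/2r>t$. So $V_{n-t-1}^\perp$ lies in $L_{\le t}$ or in $\operatorname{sgn}\cdot L_{\le t}$. Hence $\bar c\ge(1-o(1))T(n,t)$, and (1) applies. ■

### 4.1 Orthonormal bases and tight frames

The basis of Proposition 2 is orthogonal between levels but not within them. This cannot be repaired without raising the exponent, even by allowing overcompleteness.

**Proposition 4** *There is an absolute constant $\eta>0$ such that, for all large $n$, every tight wavelet system for the decomposition by order has $\bar c\ge(n!)^{1/2+\eta}$.*

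The proof compares two estimates of the variance of $X_i$. The first shows that a function on $\mathbb S_N$ with no long rows or columns, whose positions mostly take few values, has variance at least about $N$.

**Lemma 2** *Let $\phi$ be a unit vector in $\mathbb R^{\mathbb S_N}$. For each position $k$ choose a set $G_k$ of at most $\Delta$ values. Let $Q_k$ multiply by the indicator of $\sigma(k)\notin G_k$, and put $\delta=\frac1N\sum_k\|Q_k\phi\|^2$. Let $B\ge\sqrt N$ be an integer, and let $\xi$ be the squared norm of the component of $\phi$ on diagrams that do not fit in a $B\times B$ square. Then for $|y|\le B$,*

$$\frac1N\sum_i\|(X_i-y)\phi\|^2\ge N-1-\Delta-6B^2\sqrt\delta-16(N+B)^2\sqrt\xi.$$

**Proof.** The case $\xi=1$ is trivial. Otherwise, discarding that component and renormalizing moves $\phi$ by at most $2\sqrt\xi$. This changes the left side by at most $4(N+B)^2\sqrt\xi$, and $\sqrt\delta$ by at most $2\sqrt\xi$. So we may assume $\xi=0$.

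Put $R_i=\sum_{k\ne i}Q_kt_{ik}$. We estimate the terms of

$$\|(X_i-y)\phi\|^2\ge2\langle R_i\phi,X_i\phi\rangle-2y\langle R_i\phi,\phi\rangle-\|R_i\phi\|^2.\tag{4}$$

For every $\sigma$ and $k$, at least $N-1-\Delta$ indices $i\neq k$ have $\sigma(i)\notin G_k$. Hence

$$\Gamma:=\sum_{i\ne k}\|Q_kt_{ik}\phi\|^2\ge N(N-1-\Delta).$$

For distinct $i,k,l$, the operator $Q_k$ commutes with $t_{il}$, and $t_{il}t_{ik}=t_{ik}t_{kl}$. Also $\sum_k\|Q_k\phi\|\le N\sqrt\delta$. Therefore

$$\Big|\sum_i\langle R_i\phi,\phi\rangle\Big|=\Big|\sum_k\langle X_k\phi,Q_k\phi\rangle\Big|\le BN\sqrt\delta,$$

$$\sum_i\langle R_i\phi,X_i\phi\rangle=\Gamma+\sum_k\langle(X_k^2-N+1)\phi,Q_k\phi\rangle\ge\Gamma-B^2N\sqrt\delta.$$

The off-diagonal terms of $\|R_i\phi\|^2$ are $\langle Q_kt_{ik}\phi,Q_lt_{il}\phi\rangle=\langle Q_l\phi,t_{kl}t_{ik}Q_k\phi\rangle$. Their sum over $i$ is $\langle Q_l\phi,(t_{kl}X_k-1)Q_k\phi\rangle$. Since $\langle Q_l\phi,Q_k\phi\rangle\ge0$,

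$$\sum_i\|R_i\phi\|^2\le\Gamma+\sum_k\langle h_k,X_kQ_k\phi\rangle,\qquad h_k=\sum_{l\ne k}t_{kl}Q_l\phi.$$

By branching, the frequencies of $Q_k\phi$ fit in a square of side $B+1$. Thus $\|X_kQ_k\phi\|\le B\|Q_k\phi\|$.

To bound the $h_k$ we use Biane's realization [10] of the matrix of transpositions as a Jucys–Murphy element. Write $*=N+1$. In the group algebra of $\mathbb S_{N+1}$, put $F=\sum_l(Q_l\phi)\,(l\,*)$ and $J=\sum_k(k\,*)$. As $J$ commutes with $\mathbb S_N$,

$$JF=\sum_lQ_l\phi+\sum_kh_k\,(k\,*).$$

The cosets $\mathbb S_N$ and $\mathbb S_N(k\,*)$ are pairwise disjoint, and the frequencies of $F$ fit in a square of side $B+2$. So $\sum_k\|h_k\|^2\le\|JF\|^2\le(B+1)^2N\delta$. By Cauchy–Schwarz, $\sum_i\|R_i\phi\|^2\le\Gamma+2B^2N\delta$. Summing (4) over $i$ and using $\delta\le\sqrt\delta$ gives the claim. ■

The second estimate shows that the variance on $L_{\le m}$ is smaller than this by a constant factor when $m\approx\sqrt n$.

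**Lemma 3** *Let $n$ be large and $m=\lceil\sqrt n\rceil$. Let $\operatorname{tr}$ denote the trace on $L_{\le m}$ divided by the dimension. Let $\theta_2$ and $\theta_3$ be its values on right multiplication by a transposition and by a 3-cycle. Then*

*(a) $D(n,m)\ge2^{-n}n!$;*

*(b) the $U_\lambda$ with $\lambda_1'\ge6m$ make up at most a fraction $2^{-6m}$ of the dimension of $L_{\le m}$;*

*(c) $1/(8\sqrt n)\le|\theta_2|\le1/m$ and $\theta_3\le0$.*

**Proof.** Work first in $\mathbb S_N$ for $2\le N\le n$, with the same $m$ and with $X=X_N$. Let $L'=\bigoplus_{\mu_1\le m}\bigoplus_\lambda U_{\lambda,\mu}$, and define $s\ge0$ by

$$\dim L'=N\,D(N-1,m)=(1+s)D(N,m).$$

The projection to $L'$ is block diagonal with respect to the cosets $\{\sigma(N)=j\}$, whereas $X$ and $X^2-(N-1)$ have zero diagonal blocks. So both have trace zero on $L'$. On the complement of $L_{\le m}$ in $L'$ we have $X=m$. Thus

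$$\operatorname{tr}X=-sm,\qquad\operatorname{tr}X^2=(1+s)(N-1)-sm^2,\qquad v:=\operatorname{tr}X^2-(\operatorname{tr}X)^2=(1+s)(N-1-sm^2).\tag{5}$$

Since $v\ge0$, we get $s\le(N-1)/m^2\le1$. Hence $D(N,m)\ge\frac N2D(N-1,m)$, which proves (a). Deleting a decreasing subsequence of length $r=6m$ shows that the fraction in (b) is at most

$$\binom nr^2\frac{D(n-r,m)}{D(n,m)}\le\binom nr\frac{2^r}{r!}\le\Big(\frac{2e^2n}{r^2}\Big)^r\le2^{-r}.$$

For (c), take $N=n$ and put $Y=m-X\ge1$ and $w=n/m$. By the hook content formula, $g_\lambda=\frac{d_\lambda}{|\lambda|!}\prod_{\square\in\lambda}(m-\operatorname{ct}\square)$ is the dimension of the irreducible $GL_m$-module of highest weight $\lambda'$. By Pieri's rule, its tensor product with $(\mathbb C^m)^*$ contains the module of highest weight $\mu'$ whenever $\mu$ is $\lambda$ less a box. So

$$\sum_\mu\frac{d_\mu}{d_\lambda\,(m-\operatorname{ct}(\lambda/\mu))}=\frac1n\sum_\mu\frac{g_\mu}{g_\lambda}\le\frac mn.$$

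It follows that $\operatorname{tr}Y^{-1}\le1/w$, and hence $\operatorname{tr}[(Y-w)^2Y^{-1}]\le sm+m-w\le sm+2$. Outside the exceptional part in (b) we have $Y\le7m$. Therefore

$$v\le\operatorname{tr}(Y-w)^2\le7m(sm+2)+o(1).$$

Comparing with (5) gives $1-s^2\le7s+o(1)$, so $s\ge1/8$. Finally, (5) gives $(n-1)\theta_2=-sm$ and $(n-1)(n-2)\theta_3=s(n-1-m^2)\le0$. ■

**Proof of Proposition 4.** Let $m=\lceil\sqrt n\rceil$ and $D=D(n,m)$, and keep only the wavelets in $L_{\le m}$. By tightness, $\sum\psi\psi^\top$ is the projection to this space, and each $\|\psi\|\le1$. Draw a pair $(\psi,\sigma)$ with probability $\psi(\sigma)^2/D$. Reveal $\psi$, and then reveal the values $\sigma(k)$ in an independent uniformly random order of the positions. Put $\Delta=n/512$, and call a step **rare** if the value revealed had conditional probability less than $1/\Delta$.

Consider the moment when a set $K$ of $N\ge n/2+1$ positions remains. Let $\phi$ be the normalized restriction of $\psi$ to the coset of permutations consistent with the revealed values. We regard $\phi$ as a function on the group $\mathbb S_K$ of permutations of $K$. For any $z$ in the group algebra of $\mathbb S_K$, summing over cosets and wavelets gives

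$$\mathbb E[\langle\phi,\phi z\rangle\mid K]=\frac1D\sum_\psi\langle\psi,\psi z\rangle=\operatorname{tr}z.\tag{6}$$

Apply Lemma 2 with $B=6m$ and $y=(N-1)\theta_2$, letting $G_k$ be the values of conditional probability at least $1/\Delta$. Then $\delta$ is the conditional probability that the next step is rare. By (6), branching and Lemma 3(b), $\mathbb E\xi\le2^{-6m}$. By (6) and Lemma 3(c), the left side in Lemma 2 has expectation

$$N-1+(N-1)(N-2)\theta_3-y^2\le N-1-n/256.$$

Hence $6B^2\,\mathbb E\sqrt\delta\ge n/512-o(1)$, and $\mathbb E\delta$ is at least a positive constant. The set $S$ of positions revealed in rare steps therefore has $\mathbb E|S|\ge\epsilon n$, for an absolute $\epsilon>0$.

Now fix $\psi$, the order, and a set $I$ of positions. For any prescribed values $\pi$ on $I$, the event $\{S=I,\ \sigma|_I=\pi\}$ requires a prescribed rare outcome at each of $|I|$ fixed steps. Its probability is at most $\Delta^{-|I|}$. So $\psi$ is nonzero on at least $\Pr[S=I]\,\Delta^{|I|}$ of the cosets $\{\sigma|_I=\pi\}$.

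By branching and (1), each of these cosets holds at least $T(n-|I|,m)\ge T(n,m)\,m^{-|I|}$ points of the support. Average over the $2^n$ sets $I$, then over $\psi$ and the order, and apply Jensen's inequality:

$$\mathbb E|\operatorname{supp}\psi|\ge2^{-n}T(n,m)\,\mathbb E(\Delta/m)^{|S|}\ge2^{-n}T(n,m)(\Delta/m)^{\epsilon n}.$$

Each $\psi$ is drawn with probability at most $1/D$. So by Lemma 3(a),

$$\bar c\ge\frac D{n!}\,\mathbb E|\operatorname{supp}\psi|\ge(n!)^{(1+\epsilon)/2-o(1)}.\qquad■$$

## 5 Fast wavelet transforms

The random basis of Proposition 2 comes with no quick way of finding the nonzero coefficients. We now give an explicit basis that does. Like Rhoades' basis [5], it is built from Viennot's shadow lines.

The $j$'th **pile** $P_j$ of $\pi\in\mathbb S_n$ is the set of positions at which the longest increasing subsequence ending there has length $j$. Plot $\pi$ as the points $(i,\pi(i))$. The piles are characterized by two properties: $\pi$ decreases on each, and every point of $P_{j+1}$ lies above and to the right of a point of $P_j$. If $\pi$ has piles $\mathcal P=(P_1,\dots,P_m)$, set

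$$\psi_\pi=\pi\,b_{\mathcal P}\,z_m.\tag{7}$$

The lexicographically largest permutation in the support of $\pi b_{\mathcal P}$ is $\pi$. So the functions $\pi b_{\mathcal P}$ with at most $m$ piles are independent, and by Schensted's count they form a basis of $L_{\le m}$. Multiplication by $z_m$ maps $L_{\le m}$ onto $L_m$ with kernel $L_{\le m-1}$. Hence (7) is a wavelet basis for the decomposition by order, and so is $\{\alpha\psi_\pi\}$ for any $\alpha\in\mathbb S_n$.

Call $\pi$ **compatible** with $\sigma$ if $|\sigma(P_j)\setminus\pi(P_j)|\le1$ for all $j<m$. By (3), $\psi_\pi(\sigma)\ne0$ implies compatibility.

For $m\ge2$, the **parent** of $\pi$ is obtained by sorting its values on $P_{m-1}\cup P_m$ into decreasing order. This can be done by repeatedly exchanging the values of an increasing pair. Each exchange leaves both points weakly above and to the right of the former lower point. So the parent has piles $P_1,\dots,P_{m-2},P_{m-1}\cup P_m$. The permutations compatible with $\sigma$ therefore form a tree, rooted at the decreasing permutation $\pi_0$.

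```
1: function Visit(π, σ, v)
2:   add v·ψ_π(σ) to the coefficient indexed by π
3:   for each child π' of π that is compatible with σ do
4:     Visit(π', σ, v)
5:   end for
```

**Algorithm 1:** Calling Visit$(\pi_0,\alpha^{-1}\sigma,f(\sigma))$ for each $\sigma\in\operatorname{supp}f$ computes all nonzero coefficients $\langle f,\alpha\psi_\pi\rangle$.

**Proposition 5** *There is an absolute constant $C$ such that, for every $f$ with $|\operatorname{supp}f|\le q$ and uniformly random $\alpha$, Algorithm 1 takes at most $C^n\sqrt{n!}\,q$ operations in expectation.*

**Proof.** A child is specified by a subset of the last pile and a subset of its values, so there are at most $4^n$ candidates. By (3), $\psi_\pi(\sigma)$ is a sum of at most $2^n$ terms, each computable in polynomial time. It remains to bound the expected number of $\pi$ compatible with a uniform $\sigma$.

Fix the sequence $\gamma=(\gamma_1,\dots,\gamma_m)$ of pile sizes. Put $x=m!\prod_j\gamma_j!$ and $r_j=\gamma_j+\dots+\gamma_m\ge m-j+1$. The minima of the sets $P_j$ increase with $j$, as do those of the sets $\pi(P_j)$. The number of ordered set partitions with these sizes and increasing minima is

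$$\prod_j\binom{r_j-1}{\gamma_j-1}=\frac{n!}{\prod_j\gamma_j!}\prod_j\frac{\gamma_j}{r_j}\le\frac{2^nn!}x.$$

Two such partitions determine $\pi$. So the number of $\pi$ with pile sizes $\gamma$ is at most $\min\{n!,(2^nn!/x)^2\}\le2^n(n!)^{3/2}/x$.

To specify a $\sigma$ compatible with a given $\pi$, choose an exceptional position in each of the first $m-1$ piles, in at most $2^n$ ways. Fill the other positions of each such $P_j$ from $\pi(P_j)$, in $\gamma_j!$ ways. Fill the remaining positions in $(\gamma_m+m-1)!\le2^n\gamma_m!\,m!$ ways. A uniform $\sigma$ is thus compatible with probability at most $4^nx/n!$.

Each of the $2^{n-1}$ sequences $\gamma$ therefore contributes at most $8^n\sqrt{n!}$ to the expectation. ■

## 6 Applications

### 6.1 Identifying sparse distributions from marginals

For $0\le k\le n-2$, the functions whose $k$'th order marginals all vanish form the space $L_{\le n-k-1}$. By (1), these marginals distinguish all $q$-sparse distributions from each other if and only if

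$$2q<\prod_{i=1}^n\Big\lceil\frac i{n-k-1}\Big\rceil.$$

For necessity, take the uniform distributions on the even and odd halves of $\mathbb S_{\mathcal P}$, where $\mathcal P$ has $n-k-1$ nearly equal blocks. When $k+1\le n/2$ the product is $2^{k+1}$, as in the Frankl–Pach bound for null designs [11]. For $k$ close to $n$ it is far larger.

### 6.2 Spectral analysis of ranking data

The pure $k$'th order effects form the space $L_{n-k}$. For fixed $k$, the hook length formula shows that its dimension is asymptotic to $n^{2k}/k!$. By Proposition 1 with $\lambda=(n-k,1^k)$, its nonzero members have support at least $(n-k)!$. So in any basis the projection of one ranking has on average at least $(1-o(1))n^k/k!$ nonzero coordinates. This rules out time $O(n^4q)$ as soon as $k\ge5$. The translates of $g$ in Proposition 2 show that the bound is sharp up to a factor $2^k$.

An analyst might want only the energy at each order, which is a short list of numbers. This too is hard.

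**Proposition 6** *Given $m$ and a permutation $\sigma\in\mathbb S_n$ as a list of values, computing exactly the squared norm of the projection of $\mathrm{id}+\sigma$ to $L_m$ is #P-hard under polynomial time Turing reductions.*

Individual characters are known to be hard to compute [12][13], and we borrow from that work the idea of encoding a packing problem in a cycle type. Here we need the weighted sum $A_m=\sum_{\lambda_1=m}d_\lambda\chi_\lambda$, which also appears in [5]. We handle it by reduction modulo primes.

**Proof.** The squared norm is $2(A_m(\mathrm{id})+A_m(\sigma))/n!$. So an oracle for it yields

$$K_m=\operatorname{sgn}(\sigma)\sum_{j\le m}A_j(\sigma)=\sum_{\lambda_1'\le m}d_\lambda\chi_\lambda(\sigma).$$

By Frobenius' character formula, $K_m$ is the constant term of

$$\Big(\sum_{\tau\in\mathbb S_m}\operatorname{sgn}(\tau)\prod_{i=1}^mx_i^{\tau(i)-i}\Big)\Big(\sum_{i=1}^mx_i^{-1}\Big)^n\prod_{\text{cycles }\omega\text{ of }\sigma}\ \sum_{i=1}^mx_i^{|\omega|}.\tag{8}$$

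We reduce from counting perfect matchings in a bipartite graph, which is #P-hard [14], using the standard device of marked and dummy items. Let the graph have $t$ edges, no isolated vertices, and vertices numbered $1,\dots,r$ on each side. Put $M=rt+1$.

- Each left vertex $u$ gets $\deg u$ items of size $M^3+uM$. One of them is marked and enlarged by 1.
- Each right vertex $v$ gets $\deg v$ items of size $M^4+vM^2+1$. One of them is marked and reduced by 1.
- Each edge $uv$ gets a bin of capacity $M^4+M^3+vM^2+uM+1$.

The sizes and the capacities have the same total $\Sigma$, and no carries occur in base $M$. So bin $uv$ is filled exactly only by one item of $u$ and one of $v$, both marked or both unmarked. The number $Z$ of exact packings is thus the number of perfect matchings times the product of $(\deg-1)!$ over all vertices.

Take a prime $p>t(\Sigma+1)$. Let $\sigma$ have a cycle of length $ts$ for each item of size $s$, and a cycle of length $p-ts$ for each bin of capacity $s$. Then $n=tp$, and modulo $p$ the middle factor of (8) equals $(\sum_ix_i^{-p})^t$.

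Let $m\le t$. A term of the last factor assigns each item and bin to a variable. Suppose that $x_i$ receives $q_i$ bins, and that its items exceed their total capacity by $e_i$. A contribution modulo $p$ requires $p$ to divide $\tau(i)-i+te_i$ for every $i$. This integer has absolute value less than $p$, so it is zero. As $|\tau(i)-i|<t$, we get $e_i=0$ and $\tau=\mathrm{id}$. Hence $K_m$ is congruent to the sum of $t!/\prod_iq_i!$ over assignments with all $e_i=0$.

Inclusion–exclusion over $m$ keeps the assignments that use all of $t$ variables. In these, each variable has exactly one bin. Therefore

$$\sum_{m=1}^t(-1)^{t-m}\binom tmK_m\equiv(t!)^2Z\pmod p.$$

Since $Z\le t^{2t}$, the first $2t$ primes above $t(\Sigma+1)$ determine $Z$. These primes, and hence $n$, are polynomial in the size of the graph. ■

## 7 Conclusions

Left invariance is compatible with a polynomial time wavelet transform for sparse signals, but two-sided invariance with a small coarsest space is not. For the decomposition by order, the best possible mean cost is $(\kappa+o(1))^n\sqrt{n!}$, and an explicit algorithm attains it up to an exponential factor. Orthogonality raises the exponent. We have not determined by how much: our $\eta$ is very small, and we know no orthonormal wavelet basis of mean cost $(n!)^{1-\Omega(1)}$. Closing this gap, and finding the cost of approximate transforms, remain open.
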